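# Dimension-Free Counterfactual Bounds via Coordinatewise Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual data augmentation in reinforcement learning is justified by an identifiability theorem for scalar monotone noise. It is applied to vector states, with monotonicity imposed through positive network weights. We ask what this constraint identifies. In dimension $d\ge2$, counterfactuals of smooth injective mechanisms with positive Jacobian entries are never exactly identifiable among monotone mechanisms. Their ambiguity, however, is controlled by an observable quantity. Suppose there are $d$ independent noise coordinates, and let $\varepsilon_i$ be the sum of the conditional Spearman correlations between coordinate $i$ of the next state and the other coordinates. If all these sums stay below an absolute constant along a path of actions from $a$ to $a'$, coordinatewise quantile matching recovers the counterfactual rank of coordinate $i$ with mean error at most $(1/3+o(1))(\varepsilon_i(a)+\varepsilon_i(a'))$. The $o(1)$ vanishes with the largest sum, uniformly in $d$. The constant $1/3$ is sharp for this rule, and no estimator achieves a constant below $1/6$. No causal order, smoothness or invertibility is needed, but one additional noise coordinate destroys the guarantee.

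## 1 Introduction

In applications of reinforcement learning (RL) such as healthcare, one would like to know how a recorded patient would have responded to a different dose. Lu et al. [1] answer this by fitting a structural causal model (SCM) to the transitions, inferring the noise behind each record, and reusing it under other actions. They prove that the outcome is identifiable when the mechanism is monotone in the noise. Their proof matches quantiles of a scalar next state, while their experiments have states of dimension 4 and 46. There they use networks with positive weights, which make every state coordinate nondecreasing in every noise coordinate.

Regarding vector states, later work has shown that invertibility alone does not identify counterfactuals [2, 3]. Identification has been restored by assuming a triangular mechanism with a given order [4], a convex gradient with a fixed noise law [5], or informative covariates [3, 6]. Positive weights supply none of these. We therefore ask: *how wrong can the counterfactuals of a positive-weight generator be if it fits the transition law exactly?*

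Our answer uses the following properties of nondecreasing functions of independent noises:

1. The rank correlations of such a function with the noises sum to at least one. Near equality forces the function to depend mostly on one noise.
2. Two such functions that share a noise are correlated, and other noises cannot cancel this correlation.
3. With $d$ outputs and $d$ noises, weakly correlated outputs must therefore each take a noise of their own.

**Contributions:** 1) We show that the scalar identifiability theorem does not extend to coordinatewise monotone mechanisms. 2) We bound the counterfactual error by observable rank correlations. The bound is dimension-free for each coordinate under weak dependence. On average over coordinates, and up to relabeling, it is dimension-free under any dependence. 3) We show that the leading constant is sharp for quantile matching, and within a factor of two of the best possible for any estimator.

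## 2 Preliminaries

This section fixes the model class and the measure of error.

### 2.1 Monotone Structural Causal Models

Let $c=(s,a)$ range over a subset $\mathcal C$ of a Euclidean space, and let
$$S_{t+1}=f(S_t,A_t,U)\in\mathbb R^d,\qquad d\ge2 .$$
We call this a *monotone SCM* if:

- $U$ has $d$ independent real coordinates and is independent of $(S_t,A_t)$;
- each $f_i(c,\cdot)$ is Borel and nondecreasing in every coordinate;
- $f(\cdot,u)$ is continuous for every $u$, and each $f_i(c,U)$ has a continuous distribution function $F_i^c$.

Lu et al. do not specify the law or dimension of the noise. Independent coordinates are the usual input of a generator, and dimension $d$ is natural when the noise is to be recovered from the next state. Composing $f$ with the quantile functions of the noises, we may take $U$ uniform on $(0,1)^d$.

The transition law $P_c$ of $f(c,U)$ is treated as known. Define the ranks and their Spearman correlations by
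$$Y_i^c=F_i^c(f_i(c,U)),\qquad \rho_{ij}(c)=12\operatorname{Cov}(Y_i^c,Y_j^c).$$
Each rank is uniform on $(0,1)$. Harris' inequality states that bounded nondecreasing functions of independent variables have nonnegative covariance [7, 8], so $\rho_{ij}\ge0$. Put
$$\varepsilon_i=\sum_{j\ne i}\rho_{ij},\qquad \bar\varepsilon=\frac1d\sum_i\varepsilon_i,\qquad \varepsilon_*=\max_i\varepsilon_i .$$
Let $\kappa$ be the total correlation, that is, the Kullback–Leibler divergence of the law of $Y^c$ from the uniform law on the cube. All these quantities depend only on $P_c$.

### 2.2 Counterfactual Error

Having observed $X=f(c,U)$, we want the counterfactual outcome $f(c',U)$. An estimator $\hat X'$ may use $X$, the transition laws and independent randomness. Its error in coordinate $i$ is measured on the rank scale:
$$\operatorname{err}_i=\mathbb E\big|F_i^{c'}(\hat X_i')-Y_i^{c'}\big| .$$
We consider two estimators in particular.

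- The *quantile rule* returns $\hat X'_i=(F_i^{c'})^{-1}(F_i^c(X_i))$. Its error is $\mathbb E|Y_i^c-Y_i^{c'}|$.
- A *fitted generator* is any monotone SCM $\tilde f$ with the same transition laws. It draws $\tilde U$ from its own noise posterior given $X$ and returns $\tilde f(c',\tilde U)$. This is the procedure of [1] with an exact fit.

## 3 Counterfactual Inference Using Monotone SCMs

We first show that exact identification fails. We then bound the error in recovering the noise, and from it the counterfactual error. Proofs are in the appendix.

### 3.1 Failure of Exact Identifiability

**Theorem 1.** *Let $f$ be a monotone SCM whose Jacobian in $u$ has positive entries and is jointly continuous in $(c,u)$. Let $c\ne c'$, with $f(c,\cdot)$ and $f(c',\cdot)$ injective. Then another monotone SCM has the same properties and transition laws, but gives a different counterfactual from $c$ to $c'$ with positive probability.*

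The Jacobian condition holds for fully connected networks with positive weights and smooth activations of positive derivative. The useful question is thus how far apart two such models can be.

### 3.2 Recovery of the Noise

Fix $c$ and omit it from the notation.

**Theorem 2.** *In a monotone SCM, each of the following holds for some permutation $\pi$ of $\{1,\dots,d\}$.*

*(a) With no further assumption,*
$$\frac1d\sum_i\mathbb E|Y_i-U_{\pi(i)}|\le10\,\bar\varepsilon .$$

*(b) If $\varepsilon_*\le1/200$, then for every $i$,*
$$\mathbb E|Y_i-U_{\pi(i)}|\le\frac{\varepsilon_i}{3\big(1-(4\varepsilon_*)^{1/3}\big)}\le\frac{\varepsilon_i}{2}.$$

*(c) If $\kappa<\infty$, then for every $i$,*
$$\mathbb E|Y_i-U_{\pi(i)}|\le(10d)^d e^{\kappa}\,\varepsilon_i .$$

The main obstacle in (a) and (b) is that an output may depend slightly on very many noises, so that none stands out. The proof shows that this forces correlation between the outputs, by an amount that does not decrease with $d$. Part (c) gives up uniformity in $d$, but allows the coordinates other than $i$ to be strongly dependent on each other.

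### 3.3 Estimation of Counterfactual Outcomes

Let $\Delta_i(c)$ be the smallest applicable bound in Theorem 2(b) and (c), with $\Delta_i(c)=\infty$ if neither applies.

**Theorem 3.** *Consider a monotone SCM and $c,c'\in\mathcal C$.*

*(a) Suppose $\Delta_i<1/6$ on a connected subset of $\mathcal C$ containing $c$ and $c'$. Then the quantile rule satisfies*
$$\operatorname{err}_i\le\Delta_i(c)+\Delta_i(c'),$$
*and every fitted generator satisfies twice this bound.*

*(b) For arbitrary $c,c'$, there is a permutation $\sigma$ with*
$$\frac1d\sum_i\mathbb E\big|Y_i^{c'}-Y^c_{\sigma(i)}\big|\le10\big(\bar\varepsilon(c)+\bar\varepsilon(c')\big).$$

The hypothesis of (a) holds for every $i$ if $\varepsilon_*\le1/200$ on the connected set. As $\varepsilon_*(c),\varepsilon_*(c')\to0$, the bound for the quantile rule becomes
$$\operatorname{err}_i\le\big(\tfrac13+o(1)\big)\big(\varepsilon_i(c)+\varepsilon_i(c')\big),\tag{1}$$
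uniformly in the dimension and the mechanism. It does not depend on the distance between $c$ and $c'$.

**Remark 1 (monotone vs. invertible mechanisms).** Weak dependence gives no such guarantee for invertible mechanisms. Gaussian noise can be rotated continuously with the action while every $P_c$ remains $N(0,I)$.

**Remark 2 (continuous vs. discrete actions).** Connectedness only prevents the noises from changing labels. If $\mathcal C$ has two points, the noises can be permuted at one of them without changing either law. The permutation in (b) therefore cannot be omitted.

**Remark 3 (quantile rule vs. fitted generator).** The quantile rule keeps the copula of $P_c$, so its output need not have law $P_{c'}$. A fitted generator does have that law, which is what $Q$-learning on augmented data requires.

## 4 Lower Bounds

A law is *conditionally increasing* if the conditional law of any coordinate, given any set of other coordinates, is stochastically nondecreasing in their values [9]. Such a law can be generated in any order by a *sequential construction*: coordinate $k$ is the conditional $U_k$-quantile given the coordinates already generated.

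Fix the state and let $a\in[0,1]$. Call a family $(P_a)$ *regular* if its laws are conditionally increasing with positive densities on a common open box, its sequential constructions are continuous in $a$, and $P_0$ has independent coordinates. An example is $N(0,(I-aW)^{-1})$, where $W$ is symmetric, entrywise nonnegative and of operator norm less than one.

**Theorem 4.** *Let the factual action be $1$ and the counterfactual action be $0$.*

*(a) For every regular family and every $i$, there are two monotone SCMs with these transition laws such that every estimator has, in at least one of them,*
$$\operatorname{err}_i\ge\tfrac1{12}\max_{j\ne i}\rho_{ij}(1).$$

*(b) For every $d\ge2$ and $0<\varepsilon<3/4$, there is a regular family with $\varepsilon_1(a)=\varepsilon_*(a)=a\varepsilon$ for which this lower bound improves to $\operatorname{err}_1\ge\varepsilon/6$. In one of its two models, the quantile rule has $\operatorname{err}_1=\varepsilon/3$.*

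By (b), the constant in (1) is sharp for the quantile rule, and the minimax constant lies between $1/6$ and $1/3$. Part (a) applies to individual families. If a regular family has $\varepsilon_*\le1/200$ and coordinate $i$ is correlated with at most $D$ others, its minimax error lies between $\varepsilon_i(1)/(12D)$ and $\varepsilon_i(1)/2$.

In the next two remarks, $G_0,G_1,\dots$ are independent standard Gaussians.

**Remark 4 ($d$ vs. $d+1$ noises).** Start at $a=0$ with the output $(G_1,\dots,G_d)$ and a spare noise $G_0$. An output $G_k$ can be moved to the currently unused noise $G_l$ through $G_k\cos\theta+G_l\sin\theta$, $0\le\theta\le\pi/2$. This keeps the mechanism monotone and its law $N(0,I)$. As $a$ increases, move output $i$ to $G_{i-1}$ for $i=1,\dots,d$, and then move output $1$ to $G_d$. The counterfactual at $a=1$ is a cyclic shift of the observation at $a=0$.

The model that ignores the action has the same laws. In every coordinate, the counterfactual ranks of the two models differ by $1/3$ in mean. Every estimator thus has error at least $1/6$ in one of them, although $\varepsilon_*\equiv0$.

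**Remark 5 (dependence among the other coordinates).** For the output $(G_1+G_3,\;G_2,\;G_2+\eta G_3)$, the rank $Y_1$ stays at a fixed positive distance from every noise rank as $\eta\downarrow0$. Here $\varepsilon_1=O(\eta)$ and $e^\kappa=\sqrt{2(1+\eta^2)}/\eta$. So small $\varepsilon_i$ alone does not suffice, and $e^\kappa$ in Theorem 2(c) cannot be replaced by $o(e^\kappa)$.

## 5 Related Work

Nasr-Esfahany, Alizadeh and Shah [6] noted that the scalar monotonicity condition has no clear vector extension. Exact results for vectors use triangular mechanisms [4, 10], optimal transport [5], or covariates that shift the noise law [3, 6]. Zhang et al. [11] use coordinatewise quantile matching in RL, assuming that each state coordinate is monotone in a scalar noise of its own. Theorem 2 derives an approximate form of that structure from the transition law. For scalar outcomes, Melnychuk et al. [12] bound counterfactuals through an assumed limit on curvature. We know of no earlier bound on vector counterfactuals from coordinatewise monotonicity and observable correlations.

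The linear prototype of Theorem 2 is that an orthogonal matrix with nonnegative entries is a permutation, a fact used in nonnegative independent component analysis [13]. Talagrand [14] quantified Harris' inequality through shared influences, with a logarithmic loss. Keller [15] removed the loss on average over a family, and our use of the variance of a sum is in the same spirit.

Lemma 2 is an analogue of the Friedgut–Kalai–Naor theorem [16]. Extensions of that theorem to independent summands, and the idea of splitting the variables into two blocks, appear in [17, 18]. Our version treats all level sets of a function together. Its weights are those underlying the Cramér–von Mises sensitivity indices [19]. Theorem 1 adapts the measure-preserving rotations of Hyvärinen and Pajunen [20].

## 6 Conclusion

Positive weights do not in general identify vector counterfactuals. With as many independent noises as state coordinates, they do bound the ambiguity by rank correlations of the transition law. For weakly dependent coordinates, the bound has the optimal order and is uniform in the dimension. These are population results, and the threshold $1/200$ is conservative. The best threshold and the exact minimax constant remain open.

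## A Proof of Theorem 1

Take a closed ball $K\subset(0,1)^d$ with center $u_0$, and a nonzero smooth function $\psi$ that is radial about $u_0$ and supported inside $K$. Let $\varphi_t$ rotate the first two coordinates of $u$ about $u_0$ through the angle $t\psi(u)$. This is a rigid rotation on each sphere about $u_0$, so it is a measure-preserving diffeomorphism. It is the identity outside $K$ and tends to the identity in $C^1$ as $t\to0$.

By continuity and compactness, $c'$ has a neighborhood $N\not\ni c$ such that the Jacobian entries of $f$ on $N\times K$ lie between two positive constants. Choose a continuous $\chi:\mathcal C\to[0,1]$ that vanishes outside $N$ and has $\chi(c')=1$. Set
$$\tilde f(b,u)=f\big(b,\varphi_{t\chi(b)}(u)\big),\qquad b\in\mathcal C .$$
For small $t>0$, this mechanism has positive Jacobian entries. It has the same transition laws, continuity and injectivity as $f$.

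An observation at $c$ determines the same $u$ in both models. Their counterfactuals are $f(c',u)$ and $f(c',\varphi_t(u))$. By injectivity these differ whenever $\varphi_t(u)\ne u$, which has positive probability. ∎

## B Proof of Theorem 2

Call $Y:(0,1)^d\to[0,1]$ a *rank function* if it is Borel, nondecreasing in each coordinate, and $Y(U)$ is uniform. Write
$$b_k(Y)=12\operatorname{Cov}(Y,U_k)\in[0,1].$$
Let $U^{(k)}$ be $U$ with coordinate $k$ independently resampled.

### B.1 Three Lemmas

**Lemma 1.** *For a rank function $Y$ and every $k$,*
$$\mathbb E|Y(U)-Y(U^{(k)})|=\frac{b_k}{3},\qquad \mathbb E|Y-U_k|\le\frac13\min\Big\{1,\sum_{l\ne k}b_l\Big\}.$$

*Proof.* For bounded nondecreasing $g$ and independent uniforms $V,V'$, we have the classical Gini identity
$$\mathbb E|g(V)-g(V')|=2\,\mathbb E[g(V)\operatorname{sgn}(V-V')]=4\operatorname{Cov}(g(V),V).$$
Applying it conditionally on the other coordinates gives the first claim.

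Write $U=(x,y)$ with $x=U_k$, and let $y'$ be an independent copy of $y$. The set $\{x:Y(x,y)\le t\}$ is an initial interval. Its length $L_y(t)$ satisfies $\mathbb EL_y(t)=t$. By Jensen's inequality,
$$\mathbb E|Y-x|=\int_0^1\mathbb E|L_y(t)-t|\,dt\le\int_0^1\mathbb E|L_y(t)-L_{y'}(t)|\,dt=\mathbb E|Y(x,y)-Y(x,y')| .$$
Changing $y$ to $y'$ one coordinate at a time bounds the right side by $\frac13\sum_{l\ne k}b_l$.

Finally, Harris' inequality gives $\mathbb P(\mathbf 1_{Y>t}\ne\mathbf 1_{U_k>t})\le2t(1-t)$. Integrating in $t$ gives the bound $1/3$. ∎

**Lemma 2.** *For a rank function, $\delta=\sum_kb_k-1$ satisfies*
$$\delta\ge0,\qquad 1-\max_kb_k\le20\,\delta .$$

*Proof.* **Step 1: weights.** Let $\Phi(u)\in L^2(0,1)$ be the function $t\mapsto\mathbf 1_{Y(u)>t}$, so that $\|\Phi(u)-\Phi(u')\|^2=|Y(u)-Y(u')|$. Take the orthogonal Hoeffding decomposition $\Phi=\sum_S\Phi_S$. Here $\Phi_S$ depends only on the coordinates in $S$ and has mean zero in each of them.

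For nonempty $S$ put $w_S=6\,\mathbb E\|\Phi_S\|^2$. Then $\sum_Sw_S=6\int_0^1t(1-t)\,dt=1$. Also
$$\mathbb E\|\Phi(U)-\Phi(U^{(k)})\|^2=2\sum_{S\ni k}\mathbb E\|\Phi_S\|^2 .$$
Lemma 1 therefore gives
$$b_k=\sum_{S\ni k}w_S,\qquad \delta=\sum_S(|S|-1)w_S\ge0 .$$

**Step 2: two blocks.** Split the coordinates into blocks $x$ and $y$. Let $p$, $q$ and $w$ be the total weights of the sets lying in the first block, lying in the second, and meeting both. We claim that
$$pq\le9w.\tag{2}$$

Group the decomposition as $\Phi=\mathbb E\Phi+\Phi_1(x)+\Phi_2(y)+R(x,y)$. Draw independent copies $x_0,x_1,y_0,y_1$, put $\Phi_{rs}=\Phi(x_r,y_s)$, and form
$$\alpha'=\tfrac12\sum_{r,s}(-1)^r\Phi_{rs},\qquad \beta'=\tfrac12\sum_{r,s}(-1)^s\Phi_{rs},\qquad \tau=\tfrac12\sum_{r,s}(-1)^{r+s}\Phi_{rs}.$$
For each $t$, the values $\Phi_{rs}(t)$ form a $2\times2$ array of zeros and ones.

- With zero or four ones, $\alpha'(t)=\beta'(t)=\tau(t)=0$.
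- With one or three ones, all three have modulus $1/2$.
- With two ones, exactly one of the three is nonzero.

The sets of ones are nested in $t$, so at most one pattern with two ones occurs. At least one of $\alpha',\beta'$ vanishes on that pattern. Hence
$$\min(\|\alpha'\|,\|\beta'\|)\le\|\tau\|.$$

Let $\alpha=\Phi_1(x_0)-\Phi_1(x_1)$ and $\beta=\Phi_2(y_0)-\Phi_2(y_1)$. Each of $\alpha'-\alpha$, $\beta'-\beta$ and $\tau$ is half a signed sum of the four terms $R(x_r,y_s)$. These terms are pairwise orthogonal, since $R$ has mean zero in each argument. So each of the three has mean squared norm $w/6$, and
$$\mathbb E\min(\|\alpha\|^2,\|\beta\|^2)\le2\,\mathbb E\big(\|\tau\|^2+\|\alpha'-\alpha\|^2+\|\beta'-\beta\|^2\big)=w .$$
The values $\alpha(t)$ and $\beta(t)$ are differences of conditional probabilities, so $\|\alpha\|^2$ and $\|\beta\|^2$ lie in $[0,1]$. Their minimum is thus at least their product. They are independent with means $p/3$ and $q/3$, which proves (2).

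**Step 3: a random split.** Assign each coordinate to a block by an independent fair coin, and write $v_k=w_{\{k\}}$. Averaging over the split,
$$\mathbb E[pq]\ge\frac14\sum_{k\ne l}v_kv_l,\qquad \mathbb E[w]=\sum_S(1-2^{1-|S|})w_S\le\frac\delta2 ,$$
where the first sum is over ordered pairs. By (2), $\sum_{k\ne l}v_kv_l\le18\delta$.

The sum $V=\sum_kv_k$ satisfies $1-\delta\le V\le1$, and $v_k\le b_k$. Therefore
$$18\delta\ge V^2-\sum_kv_k^2\ge(2V-1)-\max_kb_k\ge1-2\delta-\max_kb_k .\qquad∎$$

**Lemma 3.** *For rank functions $Y,Z$ and every $k$,*
$$12\operatorname{Cov}(Y,Z)\ge b_k(Y)\big(1-(1-b_k(Z))^{1/3}\big)\ge\tfrac13\,b_k(Y)\,b_k(Z).$$

*Proof.* Put $b=b_k(Z)$, $G(t)=\operatorname{Cov}(\mathbf 1_{U_k>t},Z)$ and $\Gamma(t)=t(1-t)/2$. The function $G$ vanishes at $0$ and $1$, and it is concave because $\mathbb E[Z\mid U_k]$ is nondecreasing. Since $Z$ is uniform, $\mathbb E[Z\mathbf 1_{U_k>t}]\le\int_t^1z\,dz$, so $G\le\Gamma$. Also $\int_0^1(\Gamma-G)=(1-b)/12$.

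Fix $t$ with $G(t)<\Gamma(t)$, and let $\ell\ge G$ be a supporting line at $t$. As $\ell(0),\ell(1)\ge0$, there are $0\le r_0<t<r_1\le1$ with
$$\Gamma(v)-\ell(v)=\tfrac12(v-r_0)(r_1-v).$$
Integrating $\Gamma-\ell\le\Gamma-G$ over $[r_0,r_1]$ gives $(r_1-r_0)^3\le1-b$.

The function $xy/(x+y)$ increases in both positive arguments. Taking $x=t-r_0\le t$ and $y=r_1-t\le1-t$, we obtain
$$\Gamma(t)-G(t)=\tfrac12xy\le(r_1-r_0)\Gamma(t)\le(1-b)^{1/3}\Gamma(t).$$
Thus $G\ge(1-(1-b)^{1/3})\Gamma$ on $[0,1]$.

Let $g(u)=\mathbb E[Y\mid U_k=u]$, which is nondecreasing. Harris' inequality, applied conditionally on $U_k$, gives
$$\operatorname{Cov}(Y,Z)\ge\operatorname{Cov}(g(U_k),Z)=\int G\,dg .$$
Since $\int\Gamma\,dg=\operatorname{Cov}(g(U_k),U_k)=b_k(Y)/12$, the first inequality follows. The second follows from $(1-b)^{1/3}\le1-b/3$. ∎

In the rest of the proof, $B_{ik}=b_k(Y_i)$ and $\delta_i=\sum_kB_{ik}-1$. For sets $I,J$ of equal size, Cauchy–Schwarz applied to $\sum_{i\in I}Y_i$ and $\sum_{k\in J}U_k$ gives
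$$\sum_{i\in I,\,k\in J}B_{ik}\le\Big[|I|\Big(|I|+\sum_{\substack{i,j\in I\\ i\ne j}}\rho_{ij}\Big)\Big]^{1/2}\le|I|+\frac12\sum_{\substack{i,j\in I\\ i\ne j}}\rho_{ij}.\tag{3}$$

### B.2 Proof of Part (a)

Taking all rows and columns in (3) gives $\sum_i\delta_i\le d\bar\varepsilon/2$. Let $k(i)$ maximize $B_{ik}$, and call row $i$ *strong* if $B_{ik(i)}\ge1/2$. Put $\pi(i)=k(i)$ for each strong row whose column is chosen by no other strong row, and extend $\pi$ to a permutation. There are three cases.

- If $i$ is strong and its column is not shared, Lemma 2 gives $\sum_{l\ne\pi(i)}B_{il}=\delta_i+1-B_{i\pi(i)}\le21\delta_i$. By Lemma 1, $\mathbb E|Y_i-U_{\pi(i)}|\le7\delta_i$.
- If $i$ is not strong, Lemma 2 gives $\delta_i>1/40$. The error is at most $1/3\le40\delta_i/3$.
- If $i$ is strong and shares its column with another strong row, Lemma 3 gives $\varepsilon_i\ge\frac12(1-2^{-1/3})>1/10$. The error is at most $1/3\le10\varepsilon_i/3$.

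The total error is at most $\frac{40}3\sum_i\delta_i+\frac{10}3\sum_i\varepsilon_i\le10\,d\bar\varepsilon$. ∎

### B.3 Proof of Part (b)

Call row $j$ *matched* if some $B_{jk}\ge37/64$, and let $\pi(j)$ be such a column. Since $(27/64)^{1/3}=3/4$, Lemma 3 gives
$$B_{i\pi(j)}\le4\rho_{ij}\qquad(j\text{ matched},\ i\ne j).\tag{4}$$
The right side is at most $1/50$, so distinct matched rows have distinct columns.

Let $I$ be the set of unmatched rows and $J$ the set of unused columns, so that $|I|=|J|$. For $i\in I$, Lemma 2 gives $\delta_i\ge27/1280$. By (4),
$$\sum_{k\in J}B_{ik}\ge1+\frac{27}{1280}-4\sum_{j\notin I}\rho_{ij}.$$
Summing over $i\in I$ and comparing with (3),
$$\frac{27}{1280}|I|\le4\sum_{i\in I}\varepsilon_i\le\frac{|I|}{50}.$$
As $27/1280>1/50$, the set $I$ is empty and $\pi$ is a permutation.

Now (4) and $\delta_j\ge0$ give
$$1-B_{j\pi(j)}\le\sum_{k\ne\pi(j)}B_{jk}\le4\varepsilon_* .$$
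Applying Lemma 3 again,
$$B_{i\pi(j)}\le\frac{\rho_{ij}}{1-(4\varepsilon_*)^{1/3}}\qquad(i\ne j).$$
Sum over $j\ne i$ and apply Lemma 1. The last inequality in (b) holds because $(1/50)^{1/3}<1/3$. ∎

### B.4 Proof of Part (c)

Let $K=(10d)^de^\kappa$ and $n=\lfloor K\rfloor+1$. It suffices to find a permutation with $B_{j\pi(j)}\ge3/n$ for all $j$. Indeed, Lemma 3 then gives $B_{i\pi(j)}\le n\rho_{ij}$ for $i\ne j$, and Lemma 1 bounds the error by $n\varepsilon_i/3\le K\varepsilon_i$.

Suppose there is no such permutation. By Hall's marriage theorem, there are sets $I,J$ with $|J|\le|I|-1$ and $B_{ik}<3/n$ for all $i\in I$ and $k\notin J$. Put
$$N_i=\lfloor nY_i\rfloor,\qquad M=(\lfloor nU_k\rfloor)_{k\in J}.$$
Let $U'$ be a conditionally independent copy of $U$ given $M$, and define $N_i'$ from $U'$.

Fix $i\in I$ and change $U$ to $U'$ one coordinate at a time. A coordinate outside $J$ changes $Y_i$ by at most $1/n$ in mean absolute value, by Lemma 1. A coordinate in $J$ is resampled within one of $n$ equal intervals. The oscillations of a nondecreasing $[0,1]$-valued function over these intervals sum to at most one, so the same bound holds. Hence
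$$\mathbb E|Y_i(U)-Y_i(U')|\le d/n,\qquad \mathbb E|N_i-N_i'|\le d+1 .$$

Let $H$ denote Shannon entropy. Gibbs' inequality, with the law on $\mathbb Z$ proportional to $e^{-|z|/(d+1)}$, gives
$$H(N_i-N_i')\le1+\log(2d+3)\le\log(10d).$$
By conditional independence, $H(N_i\mid M)=H(N_i\mid M,N_i')\le H(N_i-N_i')$. Therefore
$$H\big((N_i)_{i\in I}\big)\le H(M)+\sum_{i\in I}H(N_i\mid M)\le(|I|-1)\log n+d\log(10d).$$
On the other hand, the data processing inequality gives $H((N_i)_{i\in I})\ge|I|\log n-\kappa$. Together these imply $n\le K$, a contradiction. ∎

## C Proof of Theorem 3

**(a)** The map $b\mapsto Y_i^b$ is continuous from $\mathcal C$ to $L^1$. Indeed, if $b_n\to b$, then $f_i(b_n,U)\to f_i(b,U)$ pointwise. The distribution functions converge uniformly because their limit is continuous. Thus $Y_i^{b_n}\to Y_i^b$ pointwise, and also in $L^1$ by bounded convergence.

The sets
$$O_k=\{b\in\mathcal C:\mathbb E|Y_i^b-U_k|<1/6\}$$
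are therefore open in $\mathcal C$. They are disjoint because $\mathbb E|U_k-U_l|=1/3$ for $k\ne l$. By Theorem 2 they cover the given connected set, which must then lie in a single $O_k$. This $k$ is the index supplied by Theorem 2 at both $c$ and $c'$. Hence
$$\mathbb E|Y_i^c-Y_i^{c'}|\le\mathbb E|Y_i^c-U_k|+\mathbb E|U_k-Y_i^{c'}|\le\Delta_i(c)+\Delta_i(c').$$

For a fitted generator, $(X,\hat X')$ has the law of $(\tilde f(c,U),\tilde f(c',U))$. Since $\Delta_i$ depends only on the transition laws, the same bound applies to $\mathbb E|F_i^{c'}(\hat X_i')-Y_i^c|$. The triangle inequality gives the claim.

**(b)** Let $\pi$ and $\pi'$ be the permutations from Theorem 2(a) at $c$ and $c'$. Take $\sigma=\pi^{-1}\circ\pi'$ and apply the triangle inequality through $U_{\pi'(i)}$. ∎

## D Proof of Theorem 4

**(a)** Let model I be a sequential construction with coordinate $i$ first, and model II one with coordinate $i$ last. Conditional quantiles are nondecreasing in the level and in the conditioning values. By induction and regularity, both models are monotone SCMs with transition laws $P_a$. Since $P_0$ has independent coordinates, $Y_i^0=U_i$ in both.

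Let $Y$ be the observed rank vector at $a=1$, and let $F(\cdot\mid Y_{-i})$ be the conditional distribution function of $Y_i$ given the other ranks. The counterfactual rank is $Y_i$ in model I and $V=F(Y_i\mid Y_{-i})$ in model II. The observation has the same law in both models. The two errors of any estimator therefore sum to at least
$$\omega=\mathbb E|Y_i-V|.$$
The quantile rule has error exactly $\omega$ in model II.

Since $V$ is independent of $Y_{-i}$, for $j\ne i$ we have
$$\rho_{ij}(1)=12\,\mathbb E\big[(Y_i-V)(Y_j-\tfrac12)\big]\le6\omega .$$
One of the two errors is at least $\omega/2$, which proves (a).

**(b)** Let $h=1$ on $(0,\frac12)$ and $h=-1$ on $[\frac12,1)$, and put $\eta=4\varepsilon/3<1$. Let $P_a$ have density $1+a\eta\,h(y_1)h(y_2)$ on $(0,1)^d$. Its marginals are uniform. With $T(y)=\min(y,1-y)$, the conditional distribution function of the first coordinate is
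$$F_a(y_1\mid y_{-1})=y_1+a\eta\,T(y_1)h(y_2).$$
This is nonincreasing in $y_2$, and its inverse in $y_1$ is continuous in $a$. The same holds with the first two coordinates exchanged, and the remaining coordinates are independent. So the family is regular.

Since $\int_0^1T=1/4$, we have $\rho_{12}(a)=12a\eta/16=a\varepsilon$, and all other pairs are uncorrelated. For $i=1$,
$$\omega=\eta\,\mathbb E\,T(Y_1)=\eta/4=\varepsilon/3 .$$
By the argument of (a), every estimator has error at least $\varepsilon/6$ in one of the two models, and the quantile rule has error $\varepsilon/3$ in model II. ∎
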